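# The number of rounds in optimal monotone recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone binary function on the grid $\{0,1,\dots,m\}^n$ is to be identified by accesses to an oracle. The accesses are grouped into rounds, and those of one round are made in parallel. We ask how many rounds are needed if not a single access beyond the sequential worst-case optimum is allowed. For every fixed $m\ge1$ and all sufficiently large $n$, the answer is four if $mn$ is odd and five if $mn$ is even. In particular, for large $n$ Hansel's bound for monotone Boolean functions is attained exactly in four or five rounds, whereas his algorithm takes $\lfloor n/2\rfloor+1$. The upper bound rests on a new chain-split of the grid, whose existence is proved probabilistically.

**Keywords:** Monotone Boolean function; Grid; Parallel recognition; Chain-split

## 1. Introduction and preliminaries

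Many problems of discrete optimization, pattern recognition and data mining amount to restoring a monotone function from some of its values. The number of values needed has been studied by V. Korobkov, G. Hansel, V. Alekseev, A. Serzhantov and others [13,10,1,16,17]. The classical optimal algorithms proceed from short chains to long ones, and each group of chains waits for the answers on the previous groups.

As an example, consider the search for frequent sets of items in a database. One pass through the database can test many sets at once. We would like both the number of tested sets and the number of passes to be small.

L. Aslanyan and H. Sahakyan [3] make recognition on a grid parallel by splitting the grid into binary cubes, and they regard the additional accesses as the price of parallelization. This suggests the question studied here: *how parallel can recognition be if no such price is paid?*

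Let $\Xi_{m+1}^n=\{0,1,\dots,m\}^n$, ordered component-wise. For $m=1$ this is the binary cube $E^n$. The *rank* of a vertex is the sum of its components. The level $L_j$ consists of the vertices of rank $j$, and $N_j=|L_j|$. Put
$$c=\lfloor mn/2\rfloor,\qquad \Phi=N_c+N_{c+1}.$$
Two vertices are *neighbors* if one covers the other. The *offset* of $L_j$, and of its vertices, is $|j-mn/2|$. A vertex of offset at most $mn/3$ has between $n/6$ and $n$ neighbors on each side.

A function $f:\Xi_{m+1}^n\to\{0,1\}$ is *monotone* if $a\le b$ implies $f(a)\le f(b)$. An access to the oracle returns one value of $f$. A vertex is *determined* if its value has been returned or follows from the answers by monotonicity. Let $\phi(n,m)$ be the least number of accesses with which a deterministic algorithm can identify every monotone function.

An *$r$-round algorithm* submits $r$ sets of vertices, possibly empty, each depending only on the answers for the earlier sets. Let $R(n,m)$ be the least $r$ for which some $r$-round algorithm identifies every monotone function with at most $\phi(n,m)$ accesses. We prove that for every $m\ge1$ there is $n_0(m)$ such that, for $n\ge n_0(m)$,
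$$\phi(n,m)=\Phi,\qquad R(n,m)=\begin{cases}4,& mn\text{ odd},\\ 5,& mn\text{ even}.\end{cases}\tag{1.1}$$

In all estimates $m$ is fixed and $n$ is large. The constants in $O$, $\Omega$ and $\asymp$ depend only on $m$, and $\tilde O$ also hides a power of $\log n$.

Section 2 reviews earlier results. Section 3 constructs the decomposition of the grid. Section 4 gives the algorithm and the lower bound on the number of rounds. Section 5 contains concluding remarks.

## 2. Current state/overview

For the binary cube the sequential problem was solved by G. Hansel.

**Theorem 1** ([10]). $\phi(n,1)=C_n^{\lfloor n/2\rfloor}+C_n^{\lfloor n/2\rfloor+1}$.

Hansel splits $E^n$ into chains so that, for any three consecutive vertices of a chain, some vertex of a shorter chain lies between the first and the third. Once the shorter chains are known, at most two vertices of a chain remain undetermined. Chains of equal length can be treated together, which gives $R(n,1)\le\lfloor n/2\rfloor+1$. The memory requirements were reduced by G. Tonoyan [19] and N. Sokolov [18].

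V. Alekseev extended the method to grids.

**Theorem 2** ([1]). $\Phi\le\phi(n,m)\le N_c+\lfloor\log_2(m+1)\rfloor\, N_{c+1}$.

Optimal sequential algorithms for certain classes of grids were found by A. Serzhantov [16,17]. The first equality in (1.1) is a by-product of our construction, and we claim no priority for it.

The cube-split algorithm [3, Theorem 5], implemented in [4], runs Hansel's algorithm independently on disjoint cubes of dimension up to $n$. It therefore takes $\lfloor n/2\rfloor+1$ rounds. For fixed odd $m$ it makes $(\sqrt{m(m+2)/3}+o(1))\Phi$ accesses. (The count stated for a second algorithm in [3, Theorem 6] has order $(m+1)^n/n$ for fixed odd $m\ge3$. By Theorem 2 it cannot hold for large $n$.)

Rounds have been studied for functions with few relevant variables by P. Damaschke [5] and V. Osokin [15]. Damaschke showed that, for monotone Boolean functions with at most $k$ relevant variables, a deterministic strategy using the optimal order of accesses needs a number of rounds linear in $k$. We know of no earlier bound on $R(n,m)$ that is independent of $n$, even for $m=1$.

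## 3. On a staged decomposition of the multi-valued grid

Suppose that each vertex is assigned an integer, its *stage*. A pair $x<z$ is *cut* if there is a vertex $y$ with $x<y<z$ whose stage is smaller than the stages of both $x$ and $z$. A *staged split* is an assignment of stages together with a partition of the grid into chains, such that any two consecutive vertices of a chain form a cut pair. We call these pairs *links*. Cutting is a variant of Hansel's complement property. Like the associated chains of [3], our chains may skip levels.

For example, in $E^3$ take $001,010,101,110$ as one-vertex chains of the first stage, and take the chains $000<011$ and $100<111$ at the second stage. This is a staged split into $\Phi=6$ chains.

We shall see that a staged split gives an algorithm with one round per stage and at most one access per chain. So we need a split with $\Phi$ chains and few stages. Most of its links will join levels two apart and will be cut by a sparse set $S$. The links at the vertices of $S$ will be cut by a still sparser set. That set will be small enough to be attached to the surplus vertices of the middle levels.

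**Level sizes and a random chain.** The next two lemmas use L. Harper's flow [11], estimated in the manner of V. Falgas-Ravry, E. Räty and I. Tomon [6]. We include proofs because we need two-sided bounds over a wide range of levels. Let $N_{q,r}$ be the size of level $r$ of $\Xi_{m+1}^q$.

**Lemma 1.** *For large $q$ and $mq/20\le r\le19mq/20$,*
$$N_{q,r+1}\asymp N_{q,r},\qquad \log\frac{N_{q,r}^2}{N_{q,r-1}N_{q,r+1}}\asymp\frac1q .$$

**Proof.** Choose $\theta$ so that the distribution on $\{0,\dots,m\}$ with weights proportional to $\theta^t$ has mean $r/q$. Then $\theta$ stays in a compact subset of $(0,\infty)$. Let $\sigma^2$ be the variance of this distribution and $\psi$ its centered characteristic function. The probability $\rho_s$ that $q$ independent copies sum to $s$ is proportional to $\theta^sN_{q,s}$, and
$$\rho_{r+d}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-idz}\psi(z)^q\,dz .$$
Uniformly in $\theta$, we have $|\psi(z)|\le e^{-\Omega(z^2)}$ on $[-\pi,\pi]$ and $\psi(z/\sqrt q)^q\to e^{-\sigma^2z^2/2}$. Dominated convergence gives
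$$\rho_r\sim(2\pi q\sigma^2)^{-1/2},\qquad 2\rho_r-\rho_{r-1}-\rho_{r+1}\sim\frac{\rho_r}{q\sigma^2},\qquad \rho_{r+1}-\rho_{r-1}=o(1/q).$$
Hence $\rho_{r+1}\sim\rho_r$ and $\rho_{r-1}\rho_{r+1}/\rho_r^2=1-(1+o(1))/(q\sigma^2)$. ∎

Together with the symmetry $N_j=N_{mn-j}$, this gives
$$\log(N_j/N_{j+1})\asymp(2j+1-mn)/n\qquad(c\le j\le5mn/6).\tag{3.1}$$
We also use that $(m+1)^n=O(\sqrt n\,N_c)$. By Hoeffding's inequality [12], the proportion of vertices of offset greater than $mn/4$ is at most $2e^{-n/8}$.

**Lemma 2.** *There is a Markov chain $v_0<v_1<\dots<v_{mn}$ with each $v_j$ uniform on $L_j$, whose forward and backward transition probabilities satisfy*
$$\Omega(1/n)\le\omega(v,v')\le O(\log n/n)$$
*for all neighbors $v,v'$ of offset at most $mn/3$.*

**Proof.** It suffices to couple consecutive levels. The first component $t$ of a uniform vertex of rank $r$ in dimension $q$ has law $P_r(t)=N_{q-1,r-t}/N_{q,r}$. The sequence $N_{q-1,\cdot}$ is log-concave, so both $t$ and $r-t$ increase stochastically with $r$. The quantile coupling of $P_r$ and $P_{r+1}$ therefore either keeps $t$ or raises it by one. If it raises $t$, use the same uniform vector for the remaining components. Otherwise continue in dimension $q-1$.

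Thus the components of the lower vertex are scanned until one is raised. If the last $q$ components have sum $r$ and the first of them equals $t$, it is raised with probability
$$\frac1{P_r(t)}\sum_{s\le t}\bigl(P_r(s)-P_{r+1}(s)\bigr).$$
Call this position *balanced* if $mq/10\le r\le9mq/10$. For a balanced position with $q$ large, Lemma 1 shows that $P_r(s)\asymp1$, and that $\ell(s)=P_{r+1}(s)/P_r(s)$ increases in steps $\asymp1/q$. The sum above equals
$$\sum_{s\le t<s'}P_r(s)P_r(s')(\ell(s')-\ell(s)).$$
So a component $t<m$ is then raised with probability $\asymp1/q$.

Now scan in a uniformly random order. Fix a vertex of offset at most $mn/3$ and one of its components that is less than $m$. The first $\lfloor n/20\rfloor$ positions are always balanced, and each is reached with probability $\Omega(1)$. This gives the lower bound.

If our component is $q$th from the end, its position is unbalanced with probability $O(e^{-\Omega(q)})$, by Hoeffding's inequality for sampling without replacement [12]. So it is raised with total probability $n^{-1}\sum_qO(1/q)=O(\log n/n)$. The backward bounds follow from $N_j\asymp N_{j+1}$. ∎

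We call this the *random chain*, and write $\mathbf P,\mathbf E$ for its probabilities and expectations.

Two vertices of a level are *close* if one is obtained from the other by moving a unit between two components. The *distance* within a level is the least number of such moves. For a binary function $H$ on a level, $\partial H$ is the number of close pairs on which $H$ disagrees.

**Lemma 3.** *A binary function $H$ on a level differs from some constant on at most $(m+1)\,\partial H$ vertices.*

**Proof.** Consider the symmetric walk on $L_j$ that picks two components at random and resamples them uniformly, keeping their sum. Start two copies from close vertices. If both differing components are picked, the copies can be made equal. Otherwise they can be kept close, using the two-dimensional coupling of Lemma 2 when exactly one is picked.

Thus expected distances contract by the factor $1-1/C_n^2$. By path coupling, the spectral gap is at least $1/C_n^2$ [14, Theorems 14.6 and 13.1].

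Each step stays in a segment of at most $m+1$ vertices, and $H$ is non-constant on at most $\partial H$ segments. So a stationary step changes $H$ with probability at most $(m+1)\partial H/(N_jC_n^2)$. The gap bound gives $2N_j\operatorname{Var}H\le(m+1)\partial H$, which implies the claim. ∎

**Labels and stages.** The *inward* direction is down on levels $j\ge mn/2$ and up on the other levels. The opposite direction is *outward*. Put $h_0=1/2$ for odd $mn$ and $h_0=1$ for even $mn$.

Independently, put each vertex into at most one of the sets $A_1,A_2,A_3,A_4$, with probabilities
$$p_1=n^{-1.6},\qquad p_2=n^{-1.3},\qquad p_3=n^{-0.98},\qquad p_4=n^{-0.77}.$$
The vertices of these sets are *labeled*. We write $\mathbf P_{\rm lab},\mathbf E_{\rm lab}$ for this randomness, and distinguish the following classes.

- The set $G$ of *guards* consists of the vertices of offset $h_0$ that lie in $A_1\cup A_2$, or lie in $A_3$ and have an outward neighbor in $A_1\cup A_2$.
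- The set $K$ consists of the vertices of offset $0$ that lie in $A_1\cup A_2$, or lie in $A_3$ and have a neighbor in $G$. It is empty for odd $mn$.
- The set $B$ of *spares* consists of the vertices of $A_4$ that are inward neighbors of guards.
- The set $T$ of *probes* consists of the vertices of offset greater than $h_0$ that lie in $A_1$, or lie in $A_2$ and have offset at most $n^{0.15}+1$, or have offset greater than $mn/4$.
- The set $S$ consists of the vertices having an inward neighbor in $A_1$ and an outward neighbor in $A_2$. If these two neighbors can be chosen outside a given set, the vertex is *supported apart from* that set.

The first four classes are pairwise disjoint. Assign stage $0$ to $K$, stage $1$ to $G$, stage $2$ to $T\cup B$, and stage $3$ to the remaining vertices of $S$. All other vertices get stage $4$ and are called *ordinary*.

The vertices of $K\cup G\cup T$ are called *centers*. They include all of $A_1$, and all vertices of $A_2$ of offset at most $n^{0.15}+1$.

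For a vertex $v$ of offset at most $mn/4$, union bounds give $\mathbf P_{\rm lab}(v\in G)=O(n^{-1.28})$, and then
$$\mathbf P_{\rm lab}(v\text{ is a center})=O(n^{-1.26}),\quad \mathbf P_{\rm lab}(v\in B)=O(n^{-1.05}),\quad \mathbf P_{\rm lab}(v\in S)\le n^{-0.9}.\tag{3.2}$$
If such a vertex has $d^+$ upper and $d^-$ lower neighbors, put $p(v)=p_1p_2d^+d^-\asymp n^{-0.9}$. It is supported apart from one or two given vertices with probability $(1+O(n^{-0.3}))p(v)$.

**Weights on triples.** Let $Y$ be a level, and let $X$ and $Z$ be the adjacent levels in the inward and outward directions. Call $Y$ *admissible* if $Z$ has offset at most $mn/4$. For admissible $Y$ we define a set $D\subset X\cup Z$ of *deleted* vertices and a number $\delta$.

- If $Y$ has offset $0$, then $D=\emptyset$ and $\delta=0$.
- Otherwise, if $X$ has offset at most $n^{0.15}$, then $D$ consists of the vertices of stage at most $2$, and $\delta=n^{-1.05}$.
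- In the remaining case, $D$ consists of the vertices of stage at most $2$ together with $S\cap X$, and $\delta=n^{-0.9}$.

By (3.2), a vertex of $X$ is deleted with probability $O(\delta)$. By (3.1), $|Z|/|X|\le e^{-\Omega(h/n)}$, where $h$ is the offset of $Y$. So in all three cases
$$(1+O(\delta))\,|Z|\le|X|.\tag{3.3}$$
The vertices of $X\cup Z$ that are neither deleted nor ordinary are *clients*.

A *triple* is an element $\tau=(x,y,z)$ of $X\times Y\times Z$ in which $x$ and $z$ are neighbors of $y$. Let $\lambda_0(\tau)$ be the probability that the random chain contains it. By Lemma 2, $\lambda_0(\tau)=\Omega(n^{-2}/|X|)$. We replace $\lambda_0$ by a weight carried by triples whose ends form cut pairs.

For each client, consider the triples consisting of that client, a center in $Y$ and an ordinary vertex. If there are at least $n/10$ of them, divide among them equally the mass $1/|X|$ or $1/|Z|$, according to the level of the client. Otherwise assign nothing. Call the resulting weight $\lambda_1$. By (3.2),
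$$\mathbf E_{\rm lab}\lambda_1(\tau)=O(n^{-2.26}/|X|)=O(n^{-0.26})\,\lambda_0(\tau).$$

A triple is *open* if $x$ and $z$ are ordinary and $y$ is supported apart from $x,z$. With probability $1-O(n^{-0.77})$ both $x$ and $z$ are unlabeled and outside $S$, and hence ordinary. This event is independent of the condition on $y$, which involves only the labels on $(X\cup Z)\setminus\{x,z\}$. So a triple is open with probability $(1+O(n^{-0.3}))p(y)$. For an open triple put
$$\lambda_2(\tau)=\frac{\lambda_0(\tau)-\mathbf E_{\rm lab}\lambda_1(\tau)}{\mathbf P_{\rm lab}(\tau\text{ is open})}=(1+O(n^{-0.26}))\frac{\lambda_0(\tau)}{p(y)},\tag{3.4}$$
and put $\lambda_2(\tau)=0$ otherwise.

The weight $\lambda=\lambda_1+\lambda_2$ has expectation exactly $\lambda_0$. Let $\lambda(v)$ be the total weight of the triples containing $v$. Put $\eta(x)=|X|\lambda(x)-1$ on $X$ and $\eta(z)=|Z|\lambda(z)-1$ on $Z$. Then $\mathbf E_{\rm lab}\eta=0$ at every vertex.

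Finally, let $u$ be a vertex two levels away from $Y$. The graph $\Gamma_u$ has as vertices the neighbors of $u$ in $X\cup Z$. Two of them are joined if their unique common neighbor in $Y$ is supported apart from them.

**Lemma 4.** *The labels can be chosen so that the following hold for every vertex $v$ of offset at most $0.3mn$ and every admissible $Y$.*

*(a) At most $n^{0.8}$ neighbors of $v$ are labeled or lie in $S$, and $O(n^{0.02})$ neighbors lie in $A_1\cup A_2\cup A_3$. On each side, $v$ has a neighbor in $A_3$ and $\Omega(n^{0.23})$ neighbors in $A_4$.*

*(b) For $i=1,2$, two steps of the random chain from $v$, both up or both down, end in $A_i$ with probability between $p_i/2$ and $2p_i$.*

*(c) For $x\in X\cup Z$, the sum of $\omega(x,y)/p(y)$ over the neighbors $y\in Y$ supported apart from $x$ is $1+O(n^{-0.02})$.*

*(d) In each $\Gamma_u$, every set $W$ of at most half of the vertices sends $\Omega(n^{0.1}|W|)$ edges to ordinary vertices outside $W$.*

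*(e) Let $t$ be any vertex 20 levels beyond $X$, on the side away from $Y$, and let $x$ be the vertex of the random chain in $X$. Conditionally on the chain containing $t$,*
$$\mathbf E(\eta(x)\mid t)=O(n^{-4}),\qquad \mathbf P(x\in D\mid t)=O(\delta).$$
*The first estimate also holds with $Z$ in place of $X$.*

**Proof.** Let $\zeta$ be a sum of $[0,b]$-valued functions of independent variables, where each variable affects at most $r$ summands. If $\mu\ge\mathbf E_{\rm lab}\zeta$ and $0<\varepsilon\le1$, then
$$\mathbf P_{\rm lab}\bigl(|\zeta-\mathbf E_{\rm lab}\zeta|\ge\varepsilon\mu\bigr)\le2\exp\bigl(-\varepsilon^2\mu/(3br)\bigr).\tag{3.5}$$
This is the Chernoff bound for read-$r$ families [9], a consequence of Finner's inequality [7]. We show that each individual requirement fails with probability $\exp(-n^{\Omega(1)})$.

In (a), the counts of labeled neighbors are binomial. A neighbor of $v$ in $S$ must have a neighbor in $A_1\cup A_2$ on the side away from $v$. This has probability $O(n^{-0.3})$, and (3.5) applies with $r=2$.

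In (b), take $r=1$, $b=\tilde O(n^{-2})$ and $\mu=p_i$.

In (c), the mean is $1+O(n^{-0.3})$. Take $r=2$, $b=\tilde O(n^{-0.1})$ and $\varepsilon=n^{-0.02}$.

For (d), let $V$ be the vertex set of $\Gamma_u$. First expose the labels on $V$ and on the two levels adjacent to the level of $V$. This determines the set $V'\subset V$ of unlabeled vertices outside $S$, all of which are ordinary. As in (a), we may assume $|V\setminus V'|\le n^{0.8}$. The edges depend only on unexposed labels. Each edge is present with probability $\asymp n^{-0.9}$, and each label affects at most three edges.

For a given $W$, the number of edges from $W$ to $V'\setminus W$ has mean $\Omega(n^{0.1}|W|)$. It falls below half its mean with probability $\exp(-\Omega(n^{0.1}|W|))$. Now sum over the at most $n^{k}$ sets $W$ of each size $k\ge1$.

For (e), the stage of a vertex depends only on labels within distance 2 in the Hasse diagram. Hence $\lambda(x)$ depends only on labels within distance 6. Also $|X|\lambda(x)=O(n)$ for every labeling, and $\mathbf P(x\mid t)=\tilde O(n^{-20})$. Apply (3.5) with $\mu=1$, $\varepsilon=n^{-4}$, $b=\tilde O(n^{-19})$ and $r=O(n^6)$. The same parameters work for the indicator of $D$. If $\delta=0$, then $D$ is empty.

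Every requirement concerns labels within bounded distance of one vertex, and there are boundedly many requirements per vertex. So each is independent of all but $n^{O(1)}$ others. The Lovász local lemma [2] shows that all of them can hold together. ∎

Fix such a labeling. We now choose the links.

**Lemma 5.** *The probes can be matched to distinct spares so that every matched pair is cut.*

**Proof.** We send a unit of mass from each probe to guards, and then to spares. We describe this for probes above the middle; the other side is symmetric.

By (a), a probe in $L_{c+2}$ has a lower neighbor in $A_3$. This neighbor is a guard and receives the unit. Each guard receives $O(n^{0.02})$ in this way.

A probe $a\in L_i$ with $i\ge c+3$ divides its unit among the guards $g\in A_2\cap L_{c+1}$ in proportion to $\mathbf P(v_{c+1}=g\mid v_i=a)$. By (b), these probabilities sum to at least $p_2/2$. Applying Bayes' rule and then (b) again, we see that $g$ receives at most
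$$\frac2{p_2}\sum_{i\ge c+3}\frac{N_i}{N_{c+1}}\,\mathbf P(v_i\in T\mid v_{c+1}=g)
=O\!\left(\frac{\sqrt n\,p_1+n^{0.15}p_2+\sqrt n\,e^{-n/8}}{p_2}\right)=O(n^{0.2}).$$

Each guard divides its mass equally among its $\Omega(n^{0.23})$ inward neighbors in $A_4$, which are spares. A spare has $O(n^{0.02})$ neighboring guards, so it receives $O(n^{-0.01})<1$ in total.

By Hall's theorem, the probes can be matched to distinct spares to which they send mass. Each such pair has stage 2 at both ends and a guard in between. ∎

The next lemma is the main step. Its passage from the local graphs $\Gamma_u$ to a whole level is in the spirit of H. Garland's method [8].

**Lemma 6.** *For every admissible $Y$ there is a matching of $Z\setminus D$ into $X\setminus D$ that consists of cut pairs.*

**Proof.** Every client has a center among its neighbors in $Y$. Indeed, a client of stage 3 has a neighbor in $Y\cap A_1$ if $Y$ is inward from it. If $Y$ is outward, the client has offset at most $n^{0.15}$ and a neighbor in $Y\cap A_2$. Any other client is a guard, and then $Y$ has offset $0$. By (a) such a guard has a neighbor in $Y\cap A_3$, and this neighbor lies in $K$.

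By (a), every client therefore distributes its mass. Moreover, the ends of every triple of positive weight form a cut pair. For guard clients this uses that all centers of offset $0$ have stage $0$.

Let $x\in X$ be ordinary. By (a), $|X|\lambda_1(x)=O(n^{0.02}n^{0.8}/n)$. If $y$ is supported apart from $x$, then $(x,y,z)$ is open for all but at most $n^{0.8}+1$ neighbors $z\in Z$ of $y$. So (3.4), Lemma 2 and (c) give $|X|\lambda_2(x)=1+O(n^{-0.02})$. The same holds on $Z$. Thus
$$\eta=0\text{ on clients},\qquad \eta=-1\text{ on }D,\qquad \eta=O(n^{-0.02})\text{ on ordinary vertices}.\tag{3.6}$$

The total mass of $\lambda$ is $1+O(n^{-4})$ by (e), and that of $\lambda_1$ is $o(1)$ by (a). Multiply $\lambda_2$ by a factor $1+O(n^{-4})$ to make the total mass exactly 1. This preserves (3.6) and (e), and now $\eta$ has average zero on $X$ and on $Z$.

We verify Hall's condition. Let $Q\subset Z\setminus D$, and let $P\subset X\setminus D$ be the set of vertices joined to $Q$ by triples of positive weight. Let $F$ be the indicator of $P\cup Q$. On triples of positive weight $F(x)\ge F(z)$. Hence
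$$\gamma=\sum_{x\in X}\lambda(x)F(x)-\sum_{z\in Z}\lambda(z)F(z)\ge0$$
is the total weight of the triples on whose ends $F$ disagrees.

We estimate the first sum with an error that is small compared with $\gamma$. We take $X=L_{j-1}$ and $Y=L_j$; the other orientation is the mirror image.

*Step 1: local majorities.* Consider an edge $xx'$ of some $\Gamma_u$, $u\in L_{j-2}$, with both ends ordinary and $F(x)\ne F(x')$. Put $y=x\vee x'$. For $\Omega(n)$ vertices $z$, both $(x,y,z)$ and $(x',y,z)$ are open, and $F$ disagrees on the ends of one of them. A triple arises from at most $n$ such edges, and an open triple has weight $\Omega(n^{-1.1}/|X|)$. So there are $O(n^{1.1}\gamma|X|)$ such edges, each belonging to just one $\Gamma_u$.

For $u\in L_{j-2}$, let $H(u)$ be a majority value of $F$ on the ordinary upper neighbors of $u$. Call $(u,x)$ *bad* if $x$ is such a neighbor and $F(x)\ne H(u)$. Applying (d) to each minority set shows that there are $O(n\gamma|X|)$ bad pairs.

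*Step 2: the boundary of $H$.* Call a close pair $u,u'\in L_{j-2}$ *regular* if $u\vee u'$ is ordinary. If $H$ disagrees on a regular pair, then $(u,u\vee u')$ or $(u',u\vee u')$ is bad. So $H$ disagrees on $O(n^2\gamma|X|)$ regular pairs.

Let $u,u'$ be any close pair on which $H$ disagrees. By (a), $u\wedge u'$ has $\Omega(n)$ upper neighbors $u''$ for which both $u,u''$ and $u',u''$ are regular. The function $H$ disagrees on one of these two pairs. Each regular pair arises in this way at most $2n$ times. Therefore
$$\partial H=O(n^2\gamma|X|).\tag{3.7}$$

*Step 3: averaging.* On the random chain put $x=v_{j-1}$, $u=v_{j-2}$ and $t=v_{j-21}$. Let $\hat H(t)=\mathbf E(H(u)\mid t)$, and let $u'$ be a conditionally independent copy of $u$ given $t$. The distance $d$ between $u$ and $u'$ is at most 19.

A given pair at distance $d\ge1$ lies above at most $n^{19-d}$ vertices $t$. So it occurs with probability $\tilde O(n^{-19-d}/|X|)$, which is $\tilde O(n^{-2d}/|X|)$. The function $H$ disagrees on $O(n^{2d-2}\partial H)$ pairs at distance $d$, because a shortest path between such vertices contains a disagreeing close pair. By (3.7),
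$$\mathbf E|H(u)-\hat H(t)|\le\mathbf P(H(u)\ne H(u'))=\tilde O(\gamma).$$
By Step 1 and Lemma 2, $(u,x)$ is bad with probability $\tilde O(\gamma)$. Consequently
$$\mathbf E\bigl(|F(x)-\hat H(t)|\cdot 1_{x\text{ ordinary}}\bigr)=\tilde O(\gamma).\tag{3.8}$$

*Step 4: comparison.* By Lemma 3 and (3.7), there is a constant $H_0$ with $\mathbf E|\hat H(t)-H_0|=O(n^2\gamma)$. Since $\eta$ has average zero, (e) gives
$$\mathbf E\bigl(\eta(x)\hat H(t)\bigr)=\mathbf E\bigl(\mathbf E(\eta(x)\mid t)\,(\hat H(t)-H_0)\bigr)=O(n^{-2}\gamma).$$
Write $\eta F=\eta\hat H+\eta(F-\hat H)$ and use (3.6), (3.8) and the fact that $F=0$ on $D$. We obtain
$$\sum_{x\in X}\lambda(x)F(x)=\frac{|P|}{|X|}+\beta_X+o(\gamma),\qquad \beta_X=\mathbf E\bigl(\hat H(t)1_{x\in D}\bigr)\ge0.$$
If $H(u)=1$, then $u$ has $\Omega(n)$ upper neighbors in $P$. Hence $\mathbf E H(u)=O(|P|/|X|)$, and (e) gives $\beta_X=O(\delta|P|/|X|)$.

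The same four steps on the side of $Z$ give
$$\sum_{z\in Z}\lambda(z)F(z)=\frac{|Q|}{|Z|}+\beta_Z+o(\gamma),\qquad \beta_Z\ge0.$$
Subtracting, we get
$$(1+O(\delta))\frac{|P|}{|X|}-\frac{|Q|}{|Z|}\ge\gamma-o(\gamma)\ge0.$$
By (3.3), $|P|\ge|Q|$, as required. ∎

**Theorem 3.** *For fixed $m$ and all sufficiently large $n$, the grid $\Xi_{m+1}^n$ has a staged split into at most $\Phi$ chains, with four stages if $mn$ is odd and five if $mn$ is even.*

**Proof.** Take as links the pairs of Lemma 5 and the pairs of Lemma 6 for all admissible levels. Probes and spares take no part in the latter matchings. So every vertex has at most one link up and one link down, and the links partition the grid into chains.

Every vertex of offset greater than $h_0$ is linked to a vertex of smaller offset. For even $mn$, the levels $L_{c-1}$ and $L_{c+1}$ are perfectly matched. Hence every chain meets $L_c\cup L_{c+1}$, and there are at most $\Phi$ chains. Stage $0$ is absent for odd $mn$. ∎

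## 4. Identification of monotone functions

Fix the split of Theorem 3. It does not depend on the function $f$ to be identified.

**Algorithm 1.**

- Take the stages in increasing order, one per round.
- In each round, submit all undetermined vertices of the current stage.
- Extend the answers by monotonicity to the whole grid.

**Theorem 4.** *For fixed $m$ and all sufficiently large $n$, Algorithm 1 identifies every monotone function on $\Xi_{m+1}^n$ with at most $\Phi$ accesses. It uses four rounds if $mn$ is odd and five if $mn$ is even.*

**Proof.** After each round, all vertices of the current and earlier stages are determined. So the algorithm identifies $f$.

Consider the first round in which some vertex $v$ of a given chain is submitted. Suppose that $v$ has a successor $v^+$ in the chain. There is an already determined vertex $y$ with $v<y<v^+$. Since $v$ is undetermined, $f(y)=1$. Hence all vertices of the chain above $v$ were determined before this round. The same argument applies below $v$. Thus each chain costs at most one access. ∎

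With the lower bound of Theorem 2, this gives $\phi(n,m)=\Phi$. It remains to show that no round can be saved.

**Theorem 5.** *For fixed $m$ and all sufficiently large $n$, an algorithm that identifies every monotone function on $\Xi_{m+1}^n$ with at most $\Phi$ accesses needs at least four rounds if $mn$ is odd, and at least five if $mn$ is even.*

**Proof.** Let $f_t$ equal 1 exactly on the vertices of rank greater than $t$. Changing its value at a single vertex of $L_t\cup L_{t+1}$ preserves monotonicity. So on $f_t$ all these vertices must be submitted.

Every vertex $v$ that is undetermined before the last round must also be submitted. To see this, take the monotone function whose units are the vertices lying at or above $v$ or a known unit. Changing its value at $v$ gives another monotone function, and both agree with all answers so far.

Suppose that an algorithm makes at most $\Phi$ accesses, in three rounds for odd $mn$ or in four rounds for even $mn$. On $f_c$ it can submit nothing outside $L_c\cup L_{c+1}$. For odd $mn$, this confines the first round to these two levels.

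For even $mn$, the function $f_{c-1}$ also requires $\Phi$ accesses, all in $L_{c-1}\cup L_c$. So the first round lies in $L_c$. The second round is then the same for all $f_t$ with $t\ge c$, and it lies in $L_c\cup L_{c+1}$.

In both cases, all functions $f_t$ with $t\ge c+1$ give only zero answers before the last two rounds. They therefore lead to the same set $Q$ in the next-to-last round. The run on $f_{c+1}$ and (3.1) show that
$$|Q\setminus(L_{c+1}\cup L_{c+2})|\le\Phi-N_{c+1}-N_{c+2}=N_c-N_{c+2}=O(N_c/n).$$
Hence some $t$ with $c+2\le t\le c+2+\log n$ satisfies
$$|Q\cap L_{t+1}|=O\bigl(N_c/(n\log n)\bigr).$$

Run the algorithm on this $f_t$. A vertex of $L_{t+2}$ with no lower neighbor in $Q$ either belongs to $Q$ or is undetermined before the last round. In both cases it is submitted. By (3.1), the number of accesses is at least
$$N_t+N_{t+1}+N_{t+2}-n|Q\cap L_{t+1}|=(3-o(1))N_c.$$
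This exceeds $\Phi$, since $\Phi\le2N_c$, and we have a contradiction. ∎

Theorems 4 and 5 prove (1.1). The restriction to large $n$ cannot be dropped, since the example in Section 3 gives $R(3,1)\le2$.

Dividing each round into groups of at most $k$ accesses gives the running time on $k$ processors up to an additive constant.

**Corollary.** *Let $m$ be fixed and $n\ge n_0(m)$. For every $k\ge1$, the least worst-case number of steps for identification with at most $k$ accesses per step lies between $\lceil\Phi/k\rceil$ and $\lceil\Phi/k\rceil+4$.*

## 5. Concluding remarks

On a grid with a fixed side and large dimension, recognition can be made parallel without any loss in the Shannon criterion. The least number of rounds depends only on the parity of $mn$. The additional round in the even case arises because two threshold functions each require all $\Phi$ accesses, and the first round must be safe for both.

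The threshold $n_0(m)$ given by the proof is very large, and the split is not explicit. It would be useful to have a staged split in which the stage of a vertex is easy to compute, as the chain computations of [19] are for Hansel's split. We have also not determined $R(n,m)$ for small $n$, or when $m$ grows with $n$.
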